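# Consistent Hilbert Sheaf Laplacians via a Single Gaussian Average

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian-based learning on point clouds is justified by limit theorems that tie a random discrete operator to a differential one. Tandon et al. [1] recently proved such a theorem for signals with values in a Hilbert bundle, extending the scalar result of Belkin and Niyogi [2]. We give a short proof of their theorem. First, we write the mean of the discrete Laplacian exactly as a Gaussian expectation over a whole tangent space. Second, we evaluate this expectation with one cubic Taylor inequality that holds for every tangent vector. Together with the variance formula for an i.i.d. average, this gives a single mean-square bound, from which both convergence in probability and convergence in $L^2$ follow. No localization, Gaussian tail estimate, special frame or exponential concentration inequality is needed. The same argument shows that $C^2$ signals suffice, identifies the exact bandwidth condition for $L^2$ convergence, and allows the fibers to be truncated at any rank tending to infinity.

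## 1 Introduction

Many learning methods replace a manifold by a weighted graph on sampled points, and its Laplacian by the Laplacian of that graph. When the datum at each point is a time series or a distribution, it is natural to let it live in its own Hilbert space and to compare neighboring data by parallel transport. The graph then becomes a *Hilbert cellular sheaf*, and the operator to be approximated is the *connection Laplacian* of a *Hilbert bundle*. The main theorem of Tandon et al. [1, Theorem 1] says that this approximation is consistent: pointwise in probability for $C^3$ signals, and in mean-square $L^2$ norm for $C^4$ signals.

Their proof [1, Appendices H.1–H.3] is organized around nine lemmas and treats the two conclusions separately. It restricts the kernel integral to a small ball, expands the signal in a synchronous frame, and integrates the expansion against a truncated Gaussian. In this work, we avoid the restriction altogether. Taylor's inequality along a geodesic holds for geodesics of any length. The bound $1+O(|v|^2)$ for the volume density also holds on the whole tangent space, once the density is set to zero beyond the cut locus. We can therefore multiply the two estimates and take an ordinary Gaussian expectation.

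**Related Works.** For scalar signals, pointwise consistency goes back to Belkin and Niyogi [2] and Hein, Audibert and von Luxburg [3], with rates studied in [4, 5]. Giné and Koltchinskii [5] found the scalar form of the limiting variance used in our Theorem 2, and noted that two derivatives suffice for the mean to converge. Calder and García Trillos [6] give a simplified scalar proof for compactly supported kernels. Bundles of finite rank were treated by Singer and Wu [7, 8]. Burago et al. [9] obtained spectral approximation for such bundles, using differentiation along geodesics and Jacobian bounds inside the injectivity radius. To our knowledge, [1] contains the only earlier proof for infinite-dimensional fibers.

Our ingredients are classical. The covariant Taylor expansion and the bias–variance decomposition both appear in [1] and its predecessors. Extending the volume density by zero is familiar from proofs of Bishop–Gromov volume comparison. Averaging a Taylor expansion over a random tangent vector is how one finds the generator of a geodesic random walk [11]. What we add is their combination into one global inequality, which makes the remaining machinery unnecessary.

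**Contribution.** We prove the following.

- **C1.** A mean-square bound, uniform over the base point, whose constant depends only on the manifold. It implies both parts of [1, Theorem 1]. The complete proof is in Appendices A, B.1 and B.2, and uses no lemma of [1].
- **C2.** As a by-product, the same conclusions for $C^2$ signals, under a bandwidth condition that is also necessary for $L^2$ convergence.
- **C3.** As a second by-product, the finite-rank approximation theorem [1, Theorem 2] for *every* sequence of ranks tending to infinity.

## 2 Preliminaries

**Signals on Hilbert Bundles.** Let $\mathcal M$ be a closed Riemannian manifold of dimension $m\ge1$, with volume $V$ and geodesic distance $d_{\mathcal M}$. We take $\mathcal M$ connected. Otherwise, points in different components receive weight zero, and the argument applies on each component.

As in [1], $\mathcal E$ is a smooth bundle over $\mathcal M$ of real separable Hilbert spaces, and $\nabla$ is a smooth connection compatible with the inner products. In a local trivialization $\nabla=D+A$, where $D$ is the Fréchet derivative and $A$ is a smooth one-form with values in the bounded operators. By compatibility, parallel sections along a curve have constant inner products, so parallel transport is unitary. We write $P_{y\to x}$ for transport along a minimizing geodesic from $y$ to $x$.

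**Connection Laplacian.** For $S\in C^k(\mathcal M,\mathcal E)$, let $\nabla^kS$ be the iterated covariant derivative, formed with the Levi-Civita connection on $\mathcal M$. For $v\in T_x\mathcal M$, put
$$
\nabla^k_vS:=(\nabla^kS)(v,\dots,v)\in\mathcal E_x,\qquad b_k:=\max_{v\in T\mathcal M,\ |v|=1}\|\nabla_v^kS\|.
$$
The number $b_k$ is finite by compactness. For $S\in C^2$ and any orthonormal basis $e_1,\dots,e_m$ of $T_x\mathcal M$, the connection Laplacian $\Delta_\nabla=\nabla^*\nabla$ satisfies
$$
\Delta_\nabla S(x)=-\sum_{i=1}^m\nabla^2_{e_i}S. \tag{1}
$$
Appendix A contains the short verification.

**Exponential Map.** We use two textbook facts, both about $\mathcal M$ alone. Let $r>0$ be its injectivity radius and let $U_x\subset T_x\mathcal M$ be the injectivity domain at $x$. Thus $\{|v|<r\}\subset U_x\subset\{|v|\le\operatorname{diam}\mathcal M\}$.

- **(G1)** The set $\bigcup_xU_x$ is open in $T\mathcal M$, and $\exp_x$ maps $U_x$ diffeomorphically onto the complement of a null set, the cut locus of $x$. For $v\in U_x$, the curve $s\mapsto\exp_x(sv)$, $0\le s\le1$, is the unique minimizing geodesic between its endpoints [10, Ch. 10].
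- **(G2)** In normal coordinates at $x$, the metric satisfies $g_{ij}(0)=\delta_{ij}$ and $\partial_kg_{ij}(0)=0$ [10, Ch. 5]. Hence the Jacobian $J_x(v):=|\det d(\exp_x)_v|$, which equals $\sqrt{\det g_{ij}(v)}$ on $U_x$, has value $1$ and gradient $0$ at $v=0$.

## 3 Discretized Laplacians via Gaussian Averages

**Manifold Sampling.** Let $x_1,\dots,x_n$ be i.i.d. and uniform on $\mathcal M$, and let $k_t(x,y):=e^{-d_{\mathcal M}(x,y)^2/4t}$. The sheaf $\mathcal F_n^t$ of [1] has stalk $\mathcal E_{x_i}$ at $x_i$. Its restriction maps transport to the midpoint of each edge and multiply by $k_t(x_i,x_j)^{1/2}$. Its Laplacian at $x_i$ is therefore $\sum_jk_t(x_i,x_j)\big(S(x_i)-P_{x_j\to x_i}S(x_j)\big)$. The convergence theorem concerns the following extension of this formula to all of $\mathcal M$.

**Definition 1** (Point-Cloud Laplacian [1])**.** *For a section $S$ and $x\in\mathcal M$, set*
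$$
\hat\Delta_{\mathcal F_n^t}S(x):=\frac1n\sum_{j=1}^nk_t(x,x_j)\big(S(x)-P_{x_j\to x}S(x_j)\big).
$$
*We denote the normalizing factor and the resulting error by*
$$
\gamma_t:=\frac1{t(4\pi t)^{m/2}},\qquad R_{n,t}(x):=\gamma_t\hat\Delta_{\mathcal F_n^t}S(x)-\frac1V\Delta_\nabla S(x).
$$

By (G1), for each $x$ the minimizing geodesics in this sum are almost surely unique. For continuous $S$, each summand is also continuous on an open set of pairs $(x,x_j)$ of full measure, which settles measurability.

**Lifting to the Tangent Space.** The proof uses two functions, each defined on all of $T_x\mathcal M$.

**Definition 2** (Weight and Increment)**.** *For $v\in T_x\mathcal M$, let $c(s):=\exp_x(sv)$, and let $\tau_s:\mathcal E_{c(s)}\to\mathcal E_x$ be parallel transport back along $c$, whether or not $c$ is minimizing. Put $f_v(s):=\tau_sS(c(s))$. The **weight** and the **increment** are*
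$$
w_x(v):=J_x(v)\,\mathbf 1_{U_x}(v),\qquad \delta_x(v):=f_v(0)-f_v(1).
$$

Wherever $w_x(v)\ne0$, the increment equals $S(x)-P_{y\to x}S(y)$ with $y=\exp_xv$. Throughout, $Z\sim\mathcal N(0,2tI)$ is a Gaussian vector in $T_x\mathcal M$. Its density is $(4\pi t)^{-m/2}e^{-|v|^2/4t}$.

## 4 Theoretical Convergence Guarantees

Our main statement is a finite-sample inequality. Its consequences (A) and (B) are the two assertions of [1, Theorem 1], where (B) is stated for $S\in C^4$.

**Theorem 1** (Convergence of the Hilbert Sheaf Laplacian)**.** *There is a constant $C$, depending only on the Riemannian manifold $\mathcal M$, such that for every $(\mathcal E,\nabla)$, $S\in C^3(\mathcal M,\mathcal E)$, $x\in\mathcal M$, $n\ge1$ and $t>0$,*
$$
\mathbb E\|R_{n,t}(x)\|^2\le C\left((b_1+b_3)^2\,t+\frac{b_1^2}{n\,t^{1+m/2}}\right). \tag{2}
$$
*In particular, let $t_n=n^{-1/(m+2+\alpha)}$ with $\alpha>0$. Then, for every $x\in\mathcal M$,*
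$$
\frac{1}{t_n(4\pi t_n)^{m/2}}\hat\Delta_{\mathcal F_n^{t_n}}S(x)\longrightarrow\frac1V\Delta_\nabla S(x)\quad\text{in probability}, \tag{A}
$$
*and moreover*
$$
\mathbb E\left\|\frac{1}{t_n(4\pi t_n)^{m/2}}\hat\Delta_{\mathcal F_n^{t_n}}S-\frac1V\Delta_\nabla S\right\|_{L^2}^2\longrightarrow0. \tag{B}
$$

The mechanism is as follows. The mean of $\gamma_t\hat\Delta_{\mathcal F_n^t}S(x)$ is exactly $\frac1{tV}\mathbb E[w_x(Z)\delta_x(Z)]$, and
$$
w_x(v)\delta_x(v)=-\nabla_vS-\tfrac12\nabla_v^2S+O(|v|^3)\qquad\text{on all of }T\mathcal M .
$$
At $v=Z$, the three terms on the right have means $0$, $t\Delta_\nabla S(x)$ and $O(t^{3/2})$. The table records which steps of the earlier proof this replaces.

| Step in [1] | Here |
|---|---|
| Reduction to a ball and truncated Gaussian identities | Not needed, since the Gaussian is never truncated |
| Synchronous frame and cancellation of bundle curvature | Not needed, since we differentiate along one geodesic at a time |
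| Hoeffding inequality in Hilbert space, for (A) | Markov's inequality applied to (2) |
| Separate variance lemma and fourth-order expansion, for (B) | Integration of (2) over $x$ |

The next two results are not needed for Theorem 1. They show what else its proof gives.

**Theorem 2** (Two Derivatives and Sharp Bandwidth)**.** *Let $S\in C^2(\mathcal M,\mathcal E)$, and let $t_n\to0$ be any positive sequence. If $nt_n^{1+m/2}\to\infty$, then (A) and (B) hold. If $\nabla S\not\equiv0$, this condition is also necessary for (B).*

**Finite Rank Convergence.** Suppose the fibers are infinite-dimensional. Their orthogonal group is contractible [12], and smooth principal bundles over $\mathcal M$ that are continuously equivalent are smoothly equivalent [13]. We may therefore fix a smooth unitary trivialization $\mathcal E=\mathcal M\times\mathcal H$. Following [1], let $\Pi_d$ project onto the span $\mathcal H_d$ of the first $d$ vectors of an orthonormal basis. Let $\mathcal F_{n,d}^t$ be the sheaf built from $\mathcal M\times\mathcal H_d$ with the connection $\nabla^{(d)}:=\Pi_d\nabla$.

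In [1], suitable ranks $d_n$ are chosen by a diagonal argument and depend on $S$. No such choice is needed here, because the constant in (2) does not depend on the bundle.

**Corollary 1** (Finite-Rank Approximation)**.** *Let $S\in C^3(\mathcal M,\mathcal E)$, $t_n\to0$ and $nt_n^{1+m/2}\to\infty$. For every sequence $d_n\to\infty$,*
$$
\mathbb E\left\|\gamma_{t_n}\hat\Delta_{\mathcal F_{n,d_n}^{t_n}}\Pi_{d_n}S-\frac1V\Delta_\nabla S\right\|_{L^2}^2\longrightarrow0 .
$$

## 5 Conclusions

We derived the consistency of Hilbert sheaf Laplacians from a change of variables, Taylor's formula in one variable, and the variance of a sample mean. The dimension of the fibers plays no role. They enter the estimates only through the unitarity of transport and the orthogonality of independent centered vectors.

**Limitations.** We keep the setting of [1]: a closed manifold, uniform samples, and exact distances and transports. Two intermediate estimates of [1], an exponential tail bound and an $O(t)$ bias for $C^4$ signals, are not part of the theorem, and we do not reprove them. We also do not address the convergence of spectra or of network architectures.

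## References

[1] K. Tandon, J. Gould, T. Bhatia, F. Dominici, A. Ribeiro and C. Battiloro. Consistent geometric deep learning via Hilbert bundles and cellular sheaves. arXiv:2605.06395, 2026.

[2] M. Belkin and P. Niyogi. Towards a theoretical foundation for Laplacian-based manifold methods. *J. Comput. Syst. Sci.* 74:1289–1308, 2008.

[3] M. Hein, J.-Y. Audibert and U. von Luxburg. Graph Laplacians and their convergence on random neighborhood graphs. *J. Mach. Learn. Res.* 8:1325–1368, 2007.

[4] A. Singer. From graph to manifold Laplacian: the convergence rate. *Appl. Comput. Harmon. Anal.* 21:128–134, 2006.

[5] E. Giné and V. Koltchinskii. Empirical graph Laplacian approximation of Laplace–Beltrami operators: large sample results. *IMS Lecture Notes Monogr. Ser.* 51:238–259, 2006.

[6] J. Calder and N. García Trillos. Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. arXiv:1910.13476, 2019.

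[7] A. Singer and H.-T. Wu. Vector diffusion maps and the connection Laplacian. *Comm. Pure Appl. Math.* 65:1067–1144, 2012.

[8] A. Singer and H.-T. Wu. Spectral convergence of the connection Laplacian from random samples. *Inf. Inference* 6:58–123, 2017.

[9] D. Burago, S. Ivanov, Y. Kurylev and J. Lu. Approximations of the connection Laplacian spectra. arXiv:2012.09997, 2020.

[10] J. M. Lee. *Introduction to Riemannian Manifolds*, 2nd ed. Springer, 2018.

[11] E. Jørgensen. The central limit problem for geodesic random walks. *Z. Wahrsch. Verw. Gebiete* 32:1–64, 1975.

[12] N. H. Kuiper. The homotopy type of the unitary group of Hilbert space. *Topology* 3:19–30, 1965.

[13] C. Müller and C. Wockel. Equivalences of smooth and continuous principal bundles with infinite-dimensional structure group. *Adv. Geom.* 9:605–626, 2009.

## A Mathematical Background

We verify two standard identities, to make clear that they hold in any fiber dimension.

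**Connection Laplacian.** Let $S$ be a $C^2$ section and $T$ a smooth one. Define a vector field $X$ by $\langle X,u\rangle=\langle\nabla_uS,T\rangle$. Compatibility gives
$$
\operatorname{div}X=\Big\langle\sum_i\nabla^2_{e_i}S,\,T\Big\rangle+\langle\nabla S,\nabla T\rangle .
$$
The left side integrates to zero over $\mathcal M$. Since $T$ is arbitrary, this proves (1).

**Parallel Transport.** Let $T(s)$ be a $C^1$ section along a curve $c$, and let $\tau_s$ be transport back to $c(0)$. In a local trivialization, the transport equation reads $(\tau_s^{-1})'=-A(\dot c)\tau_s^{-1}$, so $\tau_s'=\tau_sA(\dot c)$. Hence
$$
(\tau_sT)'=\tau_s\big(T'+A(\dot c)T\big)=\tau_s\nabla_{\dot c}T. \tag{3}
$$

## B Proofs of Results

### B.1 Key Lemmas for Theorem 1

**Lemma 1** (The Weight)**.** *For every bounded measurable function $F$ from $\mathcal M$ to a separable Hilbert space,*
$$
\gamma_t\,\mathbb E\big[k_t(x,x_1)F(x_1)\big]=\frac1{tV}\,\mathbb E\big[w_x(Z)F(\exp_xZ)\big]. \tag{4}
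$$
*Moreover, there is a constant $\kappa=\kappa(\mathcal M)$ such that, for all $x$ and all $v\in T_x\mathcal M$,*
$$
0\le w_x(v)\le\kappa,\qquad|w_x(v)-1|\le\kappa|v|^2. \tag{5}
$$

*Proof.* By (G1), we may substitute $y=\exp_xv$, $v\in U_x$, in the integral $\frac{\gamma_t}V\int_{\mathcal M}k_t(x,y)F(y)\,dy$. Then $d_{\mathcal M}(x,y)=|v|$ and $dy=J_x(v)\,dv$, which gives (4).

The weight is bounded because $J$ is continuous on the compact set $\{|v|\le\operatorname{diam}\mathcal M\}\subset T\mathcal M$. On the compact set $\{|v|\le r/2\}$, the weight equals $J$, which is smooth there, so the second bound follows from (G2) and Taylor's theorem. For $|v|>r/2$, we have $|w_x(v)-1|\le(1+\sup w)(2|v|/r)^2$. ∎

**Lemma 2** (The Increment)**.** *For all $x$ and all $v\in T_x\mathcal M$,*
$$
\|\delta_x(v)\|\le b_1|v|,\qquad\big\|\delta_x(v)+\nabla_vS+\tfrac12\nabla_v^2S\big\|\le\tfrac16b_3|v|^3, \tag{6}
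$$
*where the first bound assumes $S\in C^1$ and the second $S\in C^3$.*

*Proof.* The velocity of the geodesic $c(s)=\exp_x(sv)$ is parallel and has length $|v|$. For $S\in C^k$, applying (3) $k$ times therefore gives
$$
f_v^{(k)}(s)=\tau_s\nabla^k_{\dot c(s)}S. \tag{7}
$$
Thus $f_v^{(k)}(0)=\nabla_v^kS$. Since $\tau_s$ is unitary, $\|f_v^{(k)}(s)\|\le b_k|v|^k$ for every $s$. Both bounds now follow from Taylor's formula with integral remainder for the curve $f_v:[0,1]\to\mathcal E_x$. ∎

### B.2 Proof of Theorem 1

Fix $x$ and drop it from $w_x$ and $\delta_x$. The vector $\gamma_t\hat\Delta_{\mathcal F_n^t}S(x)$ is the average of $n$ independent copies of the bounded random vector
$$
Y:=\gamma_t\,k_t(x,x_1)\big(S(x)-P_{x_1\to x}S(x_1)\big)\in\mathcal E_x .
$$
The inner product of two independent centered vectors has mean zero. Expanding the square thus gives
$$
\mathbb E\|R_{n,t}(x)\|^2=\Big\|\mathbb EY-\frac1V\Delta_\nabla S(x)\Big\|^2+\frac{\mathbb E\|Y\|^2-\|\mathbb EY\|^2}n. \tag{8}
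$$

*The mean.* Write $w\delta=\delta+(w-1)\delta$. By (5) and (6), for every $v\in T_x\mathcal M$,
$$
\big\|w(v)\delta(v)+\nabla_vS+\tfrac12\nabla_v^2S\big\|\le\big(\kappa b_1+\tfrac16b_3\big)|v|^3. \tag{9}
$$
Set $v=Z$ and take the mean of each term inside the norm. The first has mean $tV\,\mathbb EY$ by (4). The second has mean zero. The third has mean $-t\Delta_\nabla S(x)$ by (1), because $Z$ has covariance $2tI$. Dividing by $tV$, we get
$$
\Big\|\mathbb EY-\frac1V\Delta_\nabla S(x)\Big\|\le\frac{\kappa b_1+b_3/6}{tV}\,\mathbb E|Z|^3=\frac{c_m(\kappa b_1+b_3/6)}V\sqrt t, \tag{10}
$$
where $c_m:=t^{-3/2}\,\mathbb E|Z|^3$ depends only on $m$.

*The second moment.* Apply (4) to $F(y)=k_t(x,y)\|S(x)-P_{y\to x}S(y)\|^2$. Using (5), (6) and $\mathbb E|Z|^2=2mt$,
$$
\mathbb E\|Y\|^2=\frac{\gamma_t}{tV}\,\mathbb E\Big[w(Z)\,e^{-|Z|^2/4t}\,\|\delta(Z)\|^2\Big]\le\frac{2m\kappa b_1^2}V\,\gamma_t. \tag{11}
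$$

*Conclusion.* Substituting (10) and (11) into (8) proves (2). For $t_n=n^{-1/(m+2+\alpha)}$, we have $t_n\to0$ and $nt_n^{1+m/2}\ge\sqrt n$. Hence $\sup_x\mathbb E\|R_{n,t_n}(x)\|^2\to0$. Markov's inequality gives (A). Integrating over $x$ and using Tonelli's theorem gives (B). ∎

**Remark 1.** The fact that the cut locus is null is only a convenience. If we replace $U_x$ by $\{|v|<r\}$ and set $k_t=0$ at distances at least $r$, the proof runs unchanged without it. This modification moves $\gamma_t\hat\Delta_{\mathcal F_n^t}S(x)$ by at most $2\gamma_te^{-r^2/4t}\max\|S\|$, which tends to zero with $t$. In particular, (A) and (B) hold for any measurable choice of transport paths between points at distance at least $r$.

### B.3 Proof of Theorem 2

Write $Z=\sqrt t\,W$ with $W\sim\mathcal N(0,2I)$. Formulas (8) and (11) remain valid for $S\in C^2$.

*Sufficiency.* Define
$$
\omega(\rho):=\sup\big\{\|f_e''(s)-f_e''(0)\|:\ e\in T\mathcal M,\ |e|=1,\ 0\le s\le\rho\big\}.
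$$
By (7), $\omega\le2b_2$. The norm in this definition is continuous in $(e,s)$, since geodesics and transports depend continuously on their initial data. It vanishes at $s=0$, so compactness of the unit tangent bundle gives $\omega(\rho)\to0$ as $\rho\to0$.

Taylor's formula for $f_e$ on $[0,|v|]$, with $e=v/|v|$, yields the second bound in (6) with $\frac12|v|^2\omega(|v|)$ on the right. The argument for (10) then gives
$$
\Big\|\mathbb EY-\frac1V\Delta_\nabla S(x)\Big\|\le\frac1V\Big(c_m\kappa b_1\sqrt t+\tfrac12\,\mathbb E\big[|W|^2\omega(\sqrt t\,|W|)\big]\Big).
$$
The right side does not depend on $x$, and it tends to zero with $t$ by dominated convergence. Together with (8) and (11), this gives (A) and (B) as before.

*Necessity.* As $t\to0$, we have $w(\sqrt t\,W)\to1$ and $\delta(\sqrt t\,W)/\sqrt t\to-\nabla_WS$. These are bounded in norm by $\kappa$ and $b_1|W|$, respectively. Dominated convergence in the identity (11) gives
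$$
\gamma_t^{-1}\,\mathbb E\|Y\|^2\longrightarrow\frac1V\,\mathbb E\big[e^{-|W|^2/4}\|\nabla_WS\|^2\big]=\frac1{2^{m/2}V}\sum_{i=1}^m\|\nabla_{e_i}S\|^2 .
$$
Also $\gamma_t^{-1}\|\mathbb EY\|^2\to0$, because $\mathbb EY$ converges. By (8) and Fatou's lemma,
$$
\liminf_{n\to\infty}\frac n{\gamma_{t_n}}\,\mathbb E\|R_{n,t_n}\|_{L^2}^2\ge\frac{\|\nabla S\|_{L^2}^2}{2^{m/2}V}>0 .
$$
Hence (B) forces $n/\gamma_{t_n}\to\infty$, that is, $nt_n^{1+m/2}\to\infty$. ∎

### B.4 Proof of Corollary 1

In the unitary trivialization, $\nabla=D+A$ with $A$ skew-adjoint. Thus $\nabla^{(d)}=D+\Pi_dA\Pi_d$ is again compatible. Cover $\mathcal M$ by finitely many compact coordinate patches. On each patch, for $k\le3$, every component of $(\nabla^{(d)})^k\Pi_dS$ is a finite sum of terms
$$
a\,(\Pi_dB_1)\cdots(\Pi_dB_\ell)\,\Pi_d\,\partial^\beta S,\qquad\ell\ge0,\quad|\beta|\le k .
$$
Here $a$ is a smooth scalar function and each $B_i$ is a partial derivative, possibly of order zero, of a component of $A$. Only the projections depend on $d$, and deleting them gives the same component of $\nabla^kS$.

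Since $\|\Pi_d\|\le1$ and $\Pi_d\to I$ strongly, these terms are uniformly bounded and converge pointwise to the terms without projections. This has two consequences. First, the constants $b_1,b_3$ of $\Pi_dS$ with respect to $\nabla^{(d)}$ are bounded in $d$, so (2) gives
$$
\sup_d\ \mathbb E\Big\|\gamma_{t_n}\hat\Delta_{\mathcal F_{n,d}^{t_n}}\Pi_dS-\frac1V\Delta_{\nabla^{(d)}}\Pi_dS\Big\|_{L^2}^2\longrightarrow0 .
$$
Second, by (1) and dominated convergence, $\Delta_{\nabla^{(d)}}\Pi_dS\to\Delta_\nabla S$ in $L^2$ as $d\to\infty$. Taking $d=d_n$ and applying the triangle inequality proves the corollary. ∎
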